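# A Short Proof of Consistency and Asymptotic Normality for Candidates vs. Noises Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the statistical guarantees for *Candidates vs. Noises Estimation* (CANE), the class-sampling method of Han, Huang and Zhang. The proof rests on one identity: the CANE normalizer, divided by its value at the true scores, is a conditional moment generating function. Jensen's inequality then gives consistency, two differentiations give the asymptotic covariance, and the law of total variance gives the comparison with maximum likelihood. The argument also corrects the published normality theorem. The covariance stated there is exact when one noise class is drawn per example. For the objective that averages over the noise class, it is in general only an upper bound. We prove the exact limit law in both cases.

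## 1 Introduction

Softmax regression with $K$ classes evaluates $K$ scores for each training example, which is costly when $K$ is large. Han, Huang and Zhang [1] proposed keeping a few candidate classes in the normalizer and representing all other classes by one reweighted sample. Their main theorem says that the resulting estimator is asymptotically normal around the true parameter, with an explicit covariance. It builds on two consistency theorems and leads to a comparison with the maximum likelihood estimator (MLE).

The proof in [1] is computational. It finds five types of Hessian entries and five types of gradient covariances, and then matches the two lists. Separate arguments treat concavity, a Bregman divergence, and the uniform convergence of the objective and its derivatives.

An older approach to class sampling comes from discrete choice. McFadden [2] showed that a logit model can be fitted consistently on a sampled set of alternatives if the scores are suitably corrected. The corrected model is the conditional law of the label given the sampled set [3].

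In this paper, we apply that idea to CANE by treating the noise class as a random variable that is defined for every label. The two cases of the objective become one formula, and the matrix in the main theorem becomes an average conditional covariance. All four results then follow from a single identity. The only limit theorems we use are the strong law of large numbers, the central limit theorem and Slutsky's lemma.

The main theorem of [1] needs a correction. Its estimator averages over the noise class, whereas its variance calculation samples that class. As printed, the theorem is false, and Section 5 gives counterexamples. We prove the printed formula for the sampled estimator, and we prove the correct formula, which is never larger, for the averaged estimator.

## 2 Candidates vs. Noises Estimation

Let $x$ be an input from an arbitrary measurable space and let $y\in\{1,\dots,K\}$ be its label, with $p_k=\mathbb P(y=k\mid x)>0$. As in the analysis of [1], class $K$ is a reference class with score $s_K=0$. The other classes are split into a candidate set $\mathcal C_x$ and a nonempty noise set $\mathcal N_x$. The noise set carries probabilities $q_j=q_x(j)>0$ with sum one. These objects are fixed measurable functions of $x$. Put
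$$
\mathcal A_x=\mathcal C_x\cup\{K\},\qquad
Z_j(s)=\sum_{k\in\mathcal A_x}e^{s_k}+\frac{e^{s_j}}{q_j}\quad(j\in\mathcal N_x).
$$

Given $(x,y)$, define a random noise class $J$ by
$$
J\sim q_x\ \text{ if } y\in\mathcal A_x,\qquad J=y\ \text{ if } y\in\mathcal N_x,
$$
and let
$$
\ell(s)=s_y-\log Z_J(s). \tag{1}
$$
Averaging over $J$ gives
$$
\bar\ell(s)=\mathbb E[\ell(s)\mid x,y]
=\mathbb I(y\in\mathcal A_x)\sum_{j\in\mathcal N_x}q_j\log\frac{e^{s_y}}{Z_j(s)}
+\mathbb I(y\in\mathcal N_x)\log\frac{e^{s_y}}{Z_y(s)}. \tag{2}
$$
Both functions are nonpositive. They have the same population objective $R=\mathbb E_xR_x$, where $R_x(s)=\mathbb E[\ell(s)\mid x]$.

Now take a model $s(x,\theta)$ with $\theta\in\Theta\subset\mathbb R^d$, and $n$ independent copies of $(x,y,J)$. We consider two estimators.

- The **sampled estimator** $\tilde\theta$ maximizes the sample mean of (1).
- The **averaged estimator** $\hat\theta$ maximizes the sample mean of (2), which is the objective in Eq. (5) of [1].

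Any measurable choice of maximizers is allowed. When $\mathcal N_x=\{K-1\}$, the normalizer is exact and both estimators are the softmax MLE.

## 3 Properties

We number the results as in [1]. Their proofs are in Appendix A. Write $s_k^*=\log(p_k/p_K)$ for the true log-odds.

**Theorem 1 (Population Consistency).** *For every $x$, the unique maximizer of $R_x$ is $s^*$. Hence, provided $R(s^*)$ is finite, a score function maximizes $R$ if and only if it equals $s^*$ almost surely.*

The finiteness condition only excludes the case $R\equiv-\infty$, and it is not needed below. For the parametric results we use the assumptions of [1], in the following form.

**(A1)** The set $\Theta$ is compact and contains a point $\theta^*$ with $s(x,\theta^*)=s^*$. For every other $\theta\in\Theta$, we have $\mathbb P(s(x,\theta)\ne s^*)>0$.

**(A2)** On an open set $U\supset\Theta$, the first three $\theta$-derivatives of the scores exist and are bounded uniformly in $(x,\theta)$.

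**Theorem 2 (Consistency).** *Under (A1) and (A2), both $\tilde\theta$ and $\hat\theta$ converge to $\theta^*$ almost surely.*

To state the main theorem, let $a_k=\nabla_\theta s_k(x,\theta^*)$, so that $a_K=0$. Let $G$ be the $d\times(K-1)$ matrix with columns $a_1,\dots,a_{K-1}$. This Jacobian is denoted $\boldsymbol\nabla$ in [1], where it is written in the block-diagonal form it takes when each class has its own parameters. For $j\in\mathcal N_x$, set
$$
u_{jk}=\begin{cases}p_k,&k\in\mathcal A_x,\\ p_j/q_j,&k=j,\\ 0,&\text{otherwise,}\end{cases}
\qquad D_j=\sum_{k=1}^Ku_{jk},\qquad u_j=(u_{jk})_{k<K},\qquad m_j=\frac{Gu_j}{D_j}.
$$
Define
$$
M=\sum_{j\in\mathcal N_x}q_j\Big[\operatorname{diag}(u_j)-\frac{u_ju_j^\top}{D_j}\Big],\qquad H=\mathbb E_x\,GMG^\top,
$$
$$
W=\mathbb E_x\big[\mathbb P(y\in\mathcal A_x\mid x)\operatorname{Cov}_{j\sim q_x}(m_j)\big]\succeq0 .
$$

**Theorem 3 (Asymptotic Normality).** *Assume (A1) and (A2), with $\theta^*$ interior to $\Theta$ and $H$ invertible. Then*
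$$
\sqrt n(\tilde\theta-\theta^*)\xrightarrow{d}N(0,H^{-1}),\qquad
\sqrt n(\hat\theta-\theta^*)\xrightarrow{d}N(0,\Sigma),
$$
*where $\Sigma=H^{-1}-H^{-1}WH^{-1}\preceq H^{-1}$.*

The matrix $H^{-1}$ is the covariance stated in [1]. Interiority and invertibility are used tacitly there, and neither can be dropped. The formula has no meaning if $H$ is singular, and the error has only one sign if $\Theta=[\theta^*,\theta^*+1]$.

For the comparison with the MLE, put $p=(p_k)_{k<K}$ and
$$
F=\mathbb E_x\,G\big[\operatorname{diag}(p)-pp^\top\big]G^\top .
$$
We use the Euclidean norm for vectors and the operator norm for matrices.

**Corollary 1 (Low Variance).** *Assume (A1) and (A2), with $\theta^*$ interior to $\Theta$, $\|a_k\|\le B$ for all $k$ and $x$, and $F\succeq\lambda I$ for some $\lambda>0$. Then the MLE has asymptotic covariance $F^{-1}$. Let $\eta=4B^2\,\mathbb P(y\notin\mathcal A_x)$. If $\eta<\lambda$, then $H$ is invertible and*
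$$
\max\big\{\|H^{-1}-F^{-1}\|,\ \|\Sigma-F^{-1}\|\big\}\le\frac{2\eta}{(\lambda-\eta)^2}.
$$

Thus, for fixed $B$ and $\lambda$, both covariances approach that of the MLE as $\mathbb P(y\in\mathcal A_x)\to1$, uniformly in $q$. This is the limit asserted in [1], with a rate. Example 1 shows that the limit can fail if $F$ is allowed to degenerate.

## 4 Related Analyses

The conditioning idea is McFadden's [2]. Its derivation by Bayes' rule is in Ben-Akiva and Lerman [3]; see [4] for a recent account. Our Lemma 1 is that calculation for the sampled set $\mathcal A_x\cup\{J\}$, and our proof of Theorem 1 is the accompanying entropy argument. Ma and Collins [5] use similar conditioning for ranking-based noise-contrastive estimation on a finite input space.

From this viewpoint, (2) is a composite likelihood in the sense of Lindsay [6], so a sandwich covariance is to be expected. Liang and Jordan [7] compare composite likelihoods in exponential families through conditional variances, as we do here. Dillon and Lebanon [8] study randomly selected likelihood components. Our two limiting arguments are the classical ones of Wald [9] and Cramér [10], and we give them in full. No result of [1]–[10] is assumed.

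The only earlier proof of the CANE theorems that we know is the one in [1]. Our contribution is to reduce them to one identity, which removes the following steps.

| Result | Proof in [1] | Proof here |
|---|---|---|
| Theorem 1 | Gradient, five Hessian cases, Cauchy–Schwarz | Jensen's inequality |
| Theorem 2 | Bregman divergence, uniform law of large numbers | Theorem 1 and a finite cover |
| Theorem 3 | Five covariance cases matched to the Hessian, uniform law for Hessians | The identity differentiated twice, limit theorems at $\theta^*$ only |
| Corollary 1 | Entrywise limits of block matrices | Law of total variance |

## 5 Examples

In both examples the input is constant and $\Theta$ is a closed ball centered at $\theta^*$. All assumptions of Theorem 3 hold.

**Example 1.** Let $K=3$, $\mathcal A=\{3\}$, $q_1=q_2=\frac12$ and $(s_1,s_2)=\theta$. Let the class probabilities be $(r,r,1-2r)$, with $0<r<\frac12$. Then $H=r(1-2r)I$ and
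$$
F^{-1}=\frac1rI+\frac1{1-2r}\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
H^{-1}-F^{-1}=\frac1{1-2r}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
$$
Apply Theorem 1 to the empirical label distribution. Almost surely, for all large $n$, it shows that $\hat\theta$ is the vector of empirical log-odds, which is the MLE. The asymptotic covariance of $\hat\theta$ is therefore $F^{-1}$ and not $H^{-1}$. This refutes the printed theorem without using our formula for $\Sigma$.

Our formula gives the right answer. For instance, at $r=\frac13$,
$$
H^{-1}=9I,\qquad W=\frac1{27}\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}6&3\\3&6\end{pmatrix}=F^{-1}.
$$
As $r\to0$, the coverage probability tends to one, but $H^{-1}-F^{-1}$ does not tend to zero. Hence Corollary 1 needs a nondegeneracy condition.

**Example 2.** The discrepancy persists when $\mathcal C$ is nonempty and each non-reference score identifies $\theta$ on its own. Let $K=4$, $\mathcal C=\{1\}$, $(q_2,q_3)=(\frac14,\frac34)$, $s_1=s_2=s_3=\theta$ and $\theta^*=0$. Then
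$$
m_2=\tfrac56,\qquad m_3=\tfrac7{10},\qquad H=\tfrac{11}{60},\qquad W=\tfrac1{600},
$$
so $\Sigma=\frac{654}{121}<\frac{660}{121}=H^{-1}$.

## 6 Conclusion

Up to a term free of the parameter, the sampled CANE objective is the log-likelihood of the label given the input and one noise class. This explains its consistency and the form of its covariance. Averaging over the noise class keeps the expected Hessian and removes part of the gradient variance, which accounts for the correction to the published theorem.

---

# Supplementary Material

## A Proofs

All expectations are under the true law of $(x,y,J)$. In particular, each conditional expectation below is a finite sum whose weights do not depend on $\theta$.

### A.1 Useful Lemma

**Lemma 1.** *For $j\in\mathcal N_x$,*
$$
\mathbb P(J=j\mid x)=q_jD_j,\qquad \mathbb P(y=k\mid x,J=j)=u_{jk}/D_j. \tag{3}
$$
*For any scores $s$, with $t=s-s^*$,*
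$$
\ell(s)-\ell(s^*)=t_y-\log\mathbb E[e^{t_y}\mid x,J]. \tag{4}
$$

*Proof.* The definition of $J$ says that $\mathbb P(y=k,J=j\mid x)=q_ju_{jk}$, which gives (3). Since $p_Ke^{s_k}=p_ke^{t_k}$, we have $p_KZ_j(s)=\sum_{k=1}^Ku_{jk}e^{t_k}$ and $p_KZ_j(s^*)=D_j$. Hence $Z_j(s)/Z_j(s^*)=\mathbb E[e^{t_y}\mid x,J=j]$, which gives (4). ∎

### A.2 Proof of Theorem 1

By Jensen's inequality, the mean of (4) given $x$ and $J=j$ is at most zero. Equality holds exactly when $t$ is constant on the support $\mathcal A_x\cup\{j\}$, and this constant must be $t_K=0$. Every $j\in\mathcal N_x$ has positive probability, and these supports cover all classes. Thus $R_x(s)\le R_x(s^*)$, with equality only for $t=0$. Integrating over $x$ gives the second claim. ∎

### A.3 Proof of Theorem 2

Let $f_\theta$ be the quantity (4) at $s=s(x,\theta)$, and let $\bar f_\theta=\mathbb E[f_\theta\mid x,y]$. We treat the two estimators together. Let $L_n(\theta)$ be the sample mean of either $f_\theta$ or $\bar f_\theta$, and let $\theta_n$ be the corresponding estimator. Then $\theta_n$ maximizes $L_n$ on $\Theta$, and $L_n(\theta^*)=0$.

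The numbers $\pi_k=\partial\log Z_j/\partial s_k$ lie in $[0,1]$ and satisfy $\partial\pi_k/\partial s_l=\pi_k(\delta_{kl}-\pi_l)$. By (A2) and the chain rule, the first three derivatives of $f_\theta$, $\bar f_\theta$ and $L_n$ are therefore bounded on $U$ by a nonrandom constant $c>0$.

Fix $\theta\in\Theta\setminus\{\theta^*\}$. By (4), $\mathbb Ee^{f_\theta}=1$, so $f_\theta$ and $\bar f_\theta$ have integrable positive parts. By Theorem 1 and (A1), their common mean lies in $[-\infty,0)$. Choose $\rho>0$ so that this mean is less than $-c\rho$ and the open ball of radius $\rho$ around $\theta$ lies in $U$.

By the strong law, almost surely $L_n(\theta)<-c\rho$ for all large $n$. Then $L_n<0$ on the whole ball, so the ball does not contain $\theta_n$. For each $\delta>0$, finitely many such balls cover the compact set $\{\theta\in\Theta:\|\theta-\theta^*\|\ge\delta\}$. Taking $\delta=1,\frac12,\frac13,\dots$ shows that $\theta_n\to\theta^*$ almost surely. ∎

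### A.4 Proof of Theorem 3

Let $b_k=\nabla_\theta^2s_k(x,\theta^*)$. By (3), $m_J=\mathbb E[a_y\mid x,J]$. Differentiating (4) twice at $\theta^*$, where $t=0$, gives
$$
g:=\nabla f_{\theta^*}=a_y-m_J,\qquad
\nabla^2f_{\theta^*}=b_y-\mathbb E[b_y\mid x,J]-\operatorname{Cov}(a_y\mid x,J).
$$
Hence $\mathbb Eg=0$, and
$$
\operatorname{Cov}(g)=-\mathbb E\nabla^2f_{\theta^*}=\mathbb E\operatorname{Cov}(a_y\mid x,J)=H. \tag{5}
$$
The last equality is read off from (3): given $x$, the event $J=j$ has probability $q_jD_j$, and on it $a_y$ has covariance $G[\operatorname{diag}(u_j)/D_j-u_ju_j^\top/D_j^2]G^\top$.

The function $\bar f_\theta$ has the same expected Hessian, and its gradient at $\theta^*$ is $\bar g=\mathbb E[g\mid x,y]$, which has mean zero. By the law of total variance,
$$
\operatorname{Cov}(\bar g)=H-\mathbb E\operatorname{Cov}(m_J\mid x,y)=H-W, \tag{6}
$$
because, given $(x,y)$, the class $J$ has law $q_x$ if $y\in\mathcal A_x$ and is constant otherwise.

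By Theorem 2, almost surely $\theta_n$ eventually lies in an open ball around $\theta^*$ contained in $\Theta$. Then $\nabla L_n(\theta_n)=0$, so
$$
H_n\sqrt n(\theta_n-\theta^*)=\sqrt n\,\nabla L_n(\theta^*),\qquad
H_n=-\int_0^1\nabla^2L_n\big(\theta^*+\tau(\theta_n-\theta^*)\big)\,d\tau .
$$
The third-derivative bound gives $\|H_n+\nabla^2L_n(\theta^*)\|\le c\|\theta_n-\theta^*\|\to0$. The strong law at $\theta^*$ and (5) then give $H_n\to H$ almost surely.

By the central limit theorem, $\sqrt n\,\nabla L_n(\theta^*)$ converges in distribution to $N(0,H)$ in the sampled case and to $N(0,H-W)$ in the averaged case. Slutsky's lemma yields the two normal limits, with covariances $H^{-1}$ and $H^{-1}(H-W)H^{-1}=\Sigma$. ∎

### A.5 Proof of Corollary 1

First take $\mathcal N_x=\{K-1\}$. Then $J$ is constant, $u_J=p$ and $D_J=1$. Theorem 3 shows that the MLE has asymptotic covariance $F^{-1}$, and (5) shows that $F=\mathbb E\operatorname{Cov}(a_y\mid x)$.

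Now return to the given noise sets. Identities (5) and (6) did not use invertibility of $H$. Two applications of the law of total variance give
$$
F-H=\mathbb E\operatorname{Cov}(m_J\mid x)\succeq\mathbb E\operatorname{Cov}(m_J\mid x,y)=W\succeq0 .
$$
Let $\mu=\mathbb E[a_y\mid x,\,y\in\mathcal A_x]$ and $\alpha=\mathbb P(y\notin\mathcal A_x\mid x,J)$. By (3), $m_J=(1-\alpha)\mu+\alpha a_J$. Since $\mu$ depends only on $x$,
$$
\operatorname{tr}(F-H)\le\mathbb E\|m_J-\mu\|^2\le4B^2\,\mathbb E\alpha^2\le4B^2\,\mathbb E\alpha=\eta .
$$
Therefore $\|W\|\le\|F-H\|\le\eta$ and $H\succeq(\lambda-\eta)I$. Each of the matrices
$$
H^{-1}-F^{-1}=H^{-1}(F-H)F^{-1},\qquad H^{-1}-\Sigma=H^{-1}WH^{-1}
$$
has norm at most $\eta/(\lambda-\eta)^2$, and the triangle inequality gives the stated bound. ∎
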